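# On the relative errors tolerated by the Proximal Point method without hybrid steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which relative errors the Proximal Point method for convex minimization tolerates when no hybrid step is performed. Let $t_k$ be the stepsizes, with partial sums $T_k\to\infty$, and let $\sigma_k$ be the relative tolerances, with $\sup_k\sigma_k<1$. Nothing else is assumed on either sequence. In an infinite dimensional Hilbert space, the iterates are bounded for every closed convex function with minimizers, and for all admissible errors, if and only if
$$\sum_k t_k\sigma_k\,(t_1\sigma_1+\dots+t_k\sigma_k)/T_k^2<\infty .$$
This condition also characterizes weak convergence, summability of the errors "a posteriori", and the rate $O(1/T_k)$. The same holds for the gradient method, with $L$-Lipschitz gradients and stepsizes at most $1/L$. For constant stepsizes, tolerances of order $(\log k)^{-\alpha}$ are thus admissible exactly when $\alpha>1/2$. For the proximal method the condition remains sufficient on Hadamard manifolds, while for constant stepsizes and $0\le\alpha<1/2$ the iterates may be unbounded already in the hyperbolic plane.

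**Keywords:** proximal point method, gradient method, relative error, hybrid steps, Hadamard manifolds.

## 1 Introduction

Let $H$ be a real Hilbert space and $g:H\to\mathbb R\cup\{\infty\}$ a proper, closed and convex function which has minimizers. Given regularization parameters $\lambda_k>0$, write
$$t_k=1/\lambda_k,\qquad T_k=t_1+\dots+t_k,\qquad T_0=0 .$$
The *exact* Proximal Point method is the iteration $z^k=P_k(z^{k-1})$, where $P_k=(I+t_k\partial g)^{-1}$. When $T_k\to\infty$, it converges weakly to a minimizer [14], [2], and $g(z^k)-\min g=O(1/T_k)$ [7].

We study its inexact version with relative tolerances $\sigma_k$.

**Method (P).** Given $z^{k-1}$, accept any $z^k$ for which there are $v^k,e^k$ with
$$v^k\in\partial g(z^k),\qquad v^k+\lambda_k(z^k-z^{k-1})=e^k, \tag{1}$$
$$\|e^k\|\le\sigma_k\max\{\|v^k\|,\ \lambda_k\|z^k-z^{k-1}\|\}. \tag{2}$$

Its explicit counterpart is the gradient method with relative noise (see [13], and [1] for a recent account).

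**Method (G).** Assume that $g$ has an $L$-Lipschitz gradient and that $\lambda_k\ge L>0$. Given $z^{k-1}$, accept any $z^k$ with
$$v^k=\nabla g(z^{k-1}),\qquad v^k+\lambda_k(z^k-z^{k-1})=e^k,\qquad \|e^k\|\le\sigma_k\|v^k\|. \tag{3}$$

Throughout the paper we assume
$$T_k\to\infty,\qquad 0\le\sigma_k\le\sigma<1. \tag{4}$$

Relative tolerances appear in Rockafellar's paper [14], with $\sum\sigma_k<\infty$. Han and He [8] relaxed this to $\sum\sigma_k^2<\infty$. As far as we know, this is the weakest published condition of this kind which gives convergence without further assumptions on the problem. Solodov and Svaiter [15], [16] allowed a constant tolerance, at the price of following each inexact solution with a projection or an extragradient step, called the *hybrid step*. Humes and Silva [9] analysed inexact proximal steps as descent steps.

Gárciga Otero, Iusem and Svaiter [6] proved that, for a constant tolerance, the hybrid step cannot be left out even for subdifferentials. They also proved that the errors of the hybrid methods need not be summable. Their examples are infinite dimensional. On Hadamard manifolds, where the exact method was studied in [5], the recent paper [10] uses vanishing tolerances for the uncorrected method and adds a projection step to allow constant ones.

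These results leave two questions open.

1.) For which sequences $\{\sigma_k\}$ and $\{\lambda_k\}$ can the hybrid step be left out in convex minimization? Are the errors then summable "a posteriori"?

2.) Can the uncorrected method diverge for a convex function with minimizers on a finite dimensional Hadamard manifold?

We answer question (1.) completely in infinite dimensional Hilbert spaces, under (4). Define
$$S_n=\sum_{k=1}^n\frac{t_k\sigma_k}{T_k^2}\sum_{i=1}^k t_i\sigma_i,\qquad S=\lim_{n\to\infty}S_n. \tag{5}$$
The hybrid step can be left out if and only if $S<\infty$, and this is also exactly when the errors are always summable. If $S=\infty$, the worst growth of the iterates is exponential in $S_n$. A single quadratic function exhibits this growth for every such choice of parameters.

For nonincreasing tolerances, $S<\infty$ is equivalent to $\sum\sigma_k^2t_k/T_k<\infty$. With constant $\lambda_k$, the critical tolerance is therefore $(\log k)^{-1/2}$, instead of the $k^{-1/2}$ given by [8]. In general the tolerances need not even tend to zero.

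For irregular tolerances, the difficulty is that errors can increase $\|v^k\|$, possibly at the very iterations where $\sigma_k$ is large. Lemma 2 shows that convexity prevents this effect from accumulating. The energy used in the rest of the upper bound is the classical one behind the estimates of [7]. The lower bound develops the idea in [6] of spending the errors along a direction in which the function is flat.

The answer to question (2.) is affirmative, with an explicit smooth function on the hyperbolic plane.

## 2 Answering the first question

We begin by recalling two inequalities for smooth convex functions.

**Proposition 1.** *If $g$ is convex with $L$-Lipschitz gradient and $0<t\le1/L$, then for all $x,y\in H$*
$$\frac t2\|\nabla g(y)-\nabla g(x)\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac1{2t}\|y-x\|^2 .$$

*Proof.* See [11], Theorem 2.1.5, whose proof holds in any Hilbert space.

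Our examples use the following function on $\ell^2$, whose only minimizer is $0$:
$$q(x)=\frac12\sum_{j\ge1}2^{-j}x_j^2 .$$
The main result is as follows.

**Theorem 1.** *Assume (4).*

*i) There is a constant $C$, depending only on $\sigma$, such that every sequence generated by (P) or (G) satisfies, for every minimizer $z^*$ and every $n\ge1$,*
$$\|z^n-z^*\|^2+2T_n\,(g(z^n)-\min g)\le\exp(CS_n)\,\|z^0-z^*\|^2. \tag{6}$$
*If $S<\infty$, then $\sum t_k\|e^k\|<\infty$ and $\{z^k\}$ converges weakly to a minimizer.*

*ii) If $S=\infty$, then (P), applied to $q$, may generate a sequence such that, with $c_0=10^{-6}$,*
$$\|z^n\|\ge\exp(c_0S_n)\ \text{ for all large } n,\qquad T_n\,q(z^n)\ge\exp(c_0S_n)\ \text{ for infinitely many } n .$$
*The same holds for (G) if $\lambda_k\ge1$ for all $k$. In both cases the errors satisfy the stronger criterion*
$$\|e^k\|\le\sigma_k\min\{\|v^k\|,\ \lambda_k\|z^k-z^{k-1}\|\}. \tag{7}$$

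**Corollary 1.** *Assume (4) and let $H$ be infinite dimensional. Each of the following properties holds for all $g$ with minimizers and all sequences generated by (P) if and only if $S<\infty$:*

*a) $\{z^k\}$ is bounded;*

*b) $\{z^k\}$ converges weakly to a minimizer;*

*c) $g(z^k)-\min g=O(1/T_k)$;*

*d) $\sum t_k\|e^k\|<\infty$;*

*e) $\sum\|z^k-P_k(z^{k-1})\|<\infty$.*

*If $\lambda_k\ge L>0$ for all $k$, the same is true of (a)–(d) for method (G) and functions with $L$-Lipschitz gradient.*

In the proofs, $c$ and $C$ denote positive constants which depend only on $\sigma$ and may change from line to line. We fix a minimizer $z^*$ and put
$$u^k=z^{k-1}-z^k=t_k(v^k-e^k),\qquad \delta_k=\|u^k\|,\qquad s_k=\|v^k\|,$$
$$\varepsilon_k=t_k\|e^k\|,\qquad \Delta_k=g(z^k)-\min g,\qquad R_k=\|z^k-z^*\| .$$
For (P), the value $\Delta_0$ may be infinite.

**Lemma 1.** *For both methods and all $k\ge1$,*
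$$\delta_k\le Ct_ks_k,\qquad \varepsilon_k\le C\sigma_kt_ks_k, \tag{8}$$
$$\Delta_{k-1}-\Delta_k\ge ct_ks_k^2, \tag{9}$$
$$R_k^2+2t_k\Delta_k+ct_k^2s_k^2\le R_{k-1}^2+2\varepsilon_kR_k, \tag{10}$$
$$t_ks_k\le CR_{k-1},\qquad t_k\Delta_k\le CR_{k-1}^2. \tag{11}$$

*Proof.* Let $y^k=z^*-z^k$. Of the identity $\|u^k-y^k\|=R_{k-1}$ we use only the inequality "$\le$". It gives
$$R_{k-1}^2\ge R_k^2+\delta_k^2-2t_k\langle v^k,y^k\rangle-2\varepsilon_kR_k. \tag{12}$$

Consider (P). Let $a$ be the larger and $b$ the smaller of $s_k$ and $\lambda_k\delta_k$. By (2), $b\ge(1-\sigma_k)a$. This gives (8) and $\delta_k\ge(1-\sigma)t_ks_k$. Moreover,
$$2\lambda_k\langle v^k,u^k\rangle=a^2+b^2-\|e^k\|^2\ge(1-\sigma_k^2)a^2+b^2\ge2(1-\sigma_k)ab .$$
Hence, by the subgradient inequality,
$$\Delta_{k-1}-\Delta_k\ge\langle v^k,u^k\rangle\ge(1-\sigma_k)s_k\delta_k, \tag{13}$$
which proves (9). Since $\langle v^k,y^k\rangle\le-\Delta_k$, (12) gives (10). Finally, (11) follows from
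$$(1-\sigma)^2t_ks_k^2+\Delta_k\le\langle v^k,u^k-y^k\rangle\le s_kR_{k-1}.$$

Consider now (G), for which (8) is immediate. The upper bound in Proposition 1 gives
$$\Delta_{k-1}-\Delta_k\ge\langle v^k,u^k\rangle-\frac{\delta_k^2}{2t_k}=\frac{t_k}2\,(s_k^2-\|e^k\|^2),$$
which proves (9). The lower bound, with $x=z^{k-1}$ and $y=z^*$, gives
$$\Delta_{k-1}+\frac{t_k}2s_k^2\le\langle v^k,u^k-y^k\rangle\le s_kR_{k-1},$$
which proves (11). Together, the last two displays yield
$$-\langle v^k,y^k\rangle\ge\Delta_k-\frac{\delta_k^2}{2t_k}+\frac{t_k}2s_k^2 .$$
Substituting this in (12) we get (10). □

The sequence $\{s_k\}$ need not be nonincreasing. The next lemma shows that the accumulated error behaves as if it were.

**Lemma 2.** *For both methods and all $1\le p\le n$,*
$$\sum_{k=p}^n\varepsilon_k\le C\,s_p\sum_{k=p}^nt_k\sigma_k .$$

*Proof.* Split $\{p,\dots,n\}$ into intervals, starting a new one at each $k>p$ with $s_k<\min\{s_p,\dots,s_{k-1}\}$. On each interval, $s_k$ is smallest at the first index, where it is at most $s_p$. It suffices to treat each interval separately, so we may assume that
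$$s_k\ge m:=s_p\qquad(p\le k\le n).$$
If $m=0$, then $z^p$ is a minimizer, and (9) and (8) give $\varepsilon_k=0$ for $k\ge p$. So let $m>0$.

The vector $v^p$ is a subgradient at $z^{p'}$, where $p'=p$ for (P) and $p'=p-1$ for (G). Thus $\Delta_{p'}-\Delta_l\le m\|z^l-z^{p'}\|$. Setting $D_k=\Delta_{k-1}-\Delta_k-m\delta_k$, the triangle inequality gives
$$\sum_{p'<k\le l}D_k\le0\qquad(p\le l\le n). \tag{14}$$

By (8) and (9), $D_k\ge t_ks_k(cs_k-Cm)$. Hence there is $\kappa\ge1$, depending only on $\sigma$, such that
$$D_k\ge m\,t_ks_k\qquad\text{whenever } s_k>\kappa m. \tag{15}$$
Call an index $k\in\{p,\dots,n\}$ *fast* if $s_k>\kappa m$, and *slow* otherwise. Note that $p$ is slow. We claim that
$$D_k\ge-Cm^2t_k\sigma_k\qquad\text{for slow } k \text{ with } p'<k<n. \tag{16}$$

For (P), (13) and $s_k\ge m$ give $D_k\ge-\sigma_km\delta_k$, and (16) follows from (8).

For (G), apply the lower bound in Proposition 1 with $x=z^k$ and $y=z^{k-1}$:
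$$\Delta_{k-1}-\Delta_k\ge t_k\langle v^{k+1},v^k-e^k\rangle+\frac{t_k}2\|v^{k+1}-v^k\|^2\ge\frac{t_k}2\left(s_k^2+s_{k+1}^2-2\sigma_ks_ks_{k+1}\right).$$
Write $s_{k+1}=m+\beta$, where $\beta\ge0$ because $k<n$. Then
$$s_{k+1}^2-2\sigma_ks_ks_{k+1}\ge m^2-2\sigma_ks_km+\beta^2-2\sigma_ks_k\beta\ge m^2-2\sigma_ks_km-\sigma_k^2s_k^2 .$$
Since $\delta_k\le(1+\sigma_k)t_ks_k$, we obtain
$$D_k\ge\frac{t_k}2\left((s_k-m)^2-4\sigma_ks_km-\sigma_k^2s_k^2\right),$$
and (16) follows from $s_k\le\kappa m$.

If there are fast indices, take the last one as $l$ in (14). By (15) and (16),
$$\sum_{k\text{ fast}}t_ks_k\le Cm\sum_{k=p}^nt_k\sigma_k .$$
By (8), $\varepsilon_k\le Ct_ks_k$ for fast $k$, and $\varepsilon_k\le Cm\,t_k\sigma_k$ for slow $k$. The lemma follows. □

We also need the dyadic form of (5). For $j\in\mathbb Z$ let
$$I_j=\{k\ge1:\ 2^j\le T_k<2^{j+1}\},\qquad a_j=2^{-j}\sum_{k\in I_j}t_k\sigma_k .$$
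The blocks $I_j$ are finite, possibly empty, and they are empty for all sufficiently negative $j$. Also $0\le a_j<2$. Let $a_j(n)$ be defined like $a_j$, using only the indices $k\le n$.

**Lemma 3.** $\ \frac18\sum_ja_j(n)^2\le S_n\le2\sum_ja_j(n)^2$.

*Proof.* The terms of (5) in which both $i$ and $k$ belong to $I_j$ add up to at least $4^{-j-1}\cdot\frac12(2^ja_j(n))^2$. This gives the first inequality. On the other hand,
$$S_n\le\sum_{l\le j}2^{l-j}a_l(n)a_j(n).$$
The second inequality follows by applying the Cauchy–Schwarz inequality for each value of $j-l$. □

*Proof of Theorem 1.* For item (i), fix $n$ and discard all indices larger than $n$, so that $a_j$ stands for $a_j(n)$. Put
$$V_0=R_0^2,\qquad V_k=R_k^2+2T_k\Delta_k,\qquad w_j=\sum_{k\in I_j}t_kT_ks_k^2,\qquad b_j=a_{j-1}+a_j .$$
Adding $2T_{k-1}$ times (9) to (10), or using (10) alone if $k=1$, we get
$$V_k+ct_kT_ks_k^2\le V_{k-1}+2\varepsilon_kR_k. \tag{17}$$
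Let $I_j$ be a nonempty block, with first element $k_j$, and put $U_j=V_{k_j-1}$. We estimate both factors of $\varepsilon_kR_k$ on this block.

The set $I_{j-1}\cup\{k_j\}$ consists of all $k\le k_j$ with $T_k\ge2^{j-1}$. Its stepsizes therefore add up to at least $2^{j-1}$. If $p$ minimizes $s_k$ on this set, then $4^{j-1}s_p^2\le w_{j-1}+w_j$. Lemma 2, applied from $p$ to the last element of $I_j$, gives
$$\sum_{k\in I_j}\varepsilon_k\le Cb_j\,(w_{j-1}+w_j)^{1/2}. \tag{18}$$

Next, (8), (9) and (11) give $R_{k_j}^2\le CU_j$ and $T_{k_j}\Delta_{k_j}\le CU_j$. Over the remaining indices of $I_j$ we have $\sum t_k\le2^j\le T_{k_j}$, and $\sum t_ks_k^2\le C\Delta_{k_j}$ by (9). By (8) and the Cauchy–Schwarz inequality, these remaining steps have total length at most $C(T_{k_j}\Delta_{k_j})^{1/2}$. Hence
$$R_k\le CU_j^{1/2}\qquad(k\in I_j). \tag{19}$$

Let $l$ be the last element of a nonempty block $I_J$. Sum (17) up to $l$ and use (18) and (19). With sums taken over nonempty blocks,
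$$V_l+c\sum_{j\le J}w_j\le V_0+C\sum_{j\le J}b_jU_j^{1/2}(w_{j-1}+w_j)^{1/2}.$$
By Young's inequality, the terms $w_j$ on the right can be absorbed into the left side. With new constants,
$$V_l+c\sum_{j\le J}w_j\le V_0+C\sum_{j\le J}b_j^2U_j. \tag{20}$$
For the first nonempty block, $U_j=V_0$. For any other, $U_j$ is the value of $V$ at the end of the preceding nonempty block. By induction, the right side of (20) is at most $V_0\prod_{j\le J}(1+Cb_j^2)$. Since $\sum b_j^2\le32S_n$ by Lemma 3, we conclude that
$$V_n+c\sum_jw_j\le\exp(CS_n)\,R_0^2 .$$
This proves (6). Summing (18) and using the Cauchy–Schwarz inequality, we also get
$$\sum_{k=1}^n\varepsilon_k\le C\sqrt{S_n}\,\exp(CS_n)\,R_0 .$$

Suppose that $S<\infty$. Then $\sum\varepsilon_k<\infty$, $\{R_k\}$ is bounded and $\Delta_k\to0$. By (10), $\lim_k\|z^k-z^*\|$ exists for every minimizer $z^*$. By weak lower semicontinuity of $g$, all weak cluster points of $\{z^k\}$ are minimizers. Opial's lemma [12] now gives weak convergence, and (i) is proved.

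For item (ii), we use the errors made while one group of coordinates decays to load the next group with twice the amplitude. Now $a_j$ denotes the full sum. By Lemma 3, $\sum_{j\ge1}a_j^2=\infty$.

Let $K=500$. Divide $\{1,2,\dots\}$ into consecutive intervals $G_0,G_1,\dots$, each as short as possible subject to $\sum_{j\in G_r}a_j^2\ge K^2$. Each of these sums is at most $K^2+4$. The last element $J_r$ of $G_r$ has $a_{J_r}>0$, so that $I_{J_r}\ne\emptyset$.

Define $h^r\in\ell^2$, supported on $G_r$, by
$$h^r_j=a_j\quad(j\in G_r,\ j\ne J_r),\qquad h^r_{J_r}=2 .$$
Then $h^r_j\ge a_j$ on $G_r$, and $\|h^r\|\le2K$. Take $z^0=h^0$, take $e^k=0$ if $T_k<2$, and let
$$e^k=2^{r+1-j}K^{-2}a_j\sigma_k\,h^{r+1}\qquad(k\in I_j,\ j\in G_r).$$
Coordinatewise,
$$\sum_{j\in G_r}\sum_{k\in I_j}t_ke^k=2^{r+1}K^{-2}\Big(\sum_{j\in G_r}a_j^2\Big)h^{r+1}\ge2^{r+1}h^{r+1}. \tag{21}$$

With these errors, the equations in (1) and (3) determine the iterates. They read, respectively,
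$$z^k_i=\frac{z_i^{k-1}+t_ke^k_i}{1+2^{-i}t_k},\qquad z^k_i=(1-2^{-i}t_k)z_i^{k-1}+t_ke_i^k ,$$
where $2^{-i}t_k\le1/2$ in the second case. In both cases all coordinates are nonnegative and $z_i^k\ge\exp(-2^{1-i}t_k)(z_i^{k-1}+t_ke_i^k)$. Therefore
$$z_i^k\ge\exp(-2^{1-i}T_k)\Big(z_i^0+\sum_{l\le k}t_le_i^l\Big).$$
Let $k\in I_j$ with $j\in G_r$. Using (21) for the preceding group, or $z^0=h^0$ if $r=0$, we obtain
$$\min\{z_i^{k-1},z_i^k\}\ge\exp(-4)\,2^rh_i^r\qquad(i\in G_r,\ i\ge j). \tag{22}$$

Taking $i=j$ gives $\|v^k\|\ge\exp(-4)\,2^{r-j}a_j$ for both methods. Hence
$$\|e^k\|\le\frac4K\,2^{r-j}a_j\sigma_k\le\frac{4\exp(4)}K\,\sigma_k\|v^k\|\le\frac{\sigma_k}2\|v^k\| .$$
Consequently $\lambda_k\delta_k=\|v^k-e^k\|\ge\|v^k\|/2$, and (7) holds.

Taking $i=J_r$ in (22) gives $\|z^k\|\ge\exp(-4)\,2^{r+1}$. If moreover $k\in I_{J_r}$, it gives
$$T_k\,q(z^k)\ge\tfrac12(z^k_{J_r})^2\ge\tfrac12\exp(-8)\,4^{r+1}.$$
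Finally, Lemma 3 yields
$$S_k\le2\sum_{l\le0}a_l^2+2(K^2+4)(r+1).$$
The first term is finite and $2(K^2+4)c_0<\log2$, so (ii) follows. □

*Proof of Corollary 1.* For (P) we have $z^k=P_k(z^{k-1}+t_ke^k)$, so that $\|z^k-P_k(z^{k-1})\|\le\varepsilon_k$. Thus all five properties follow from Theorem 1(i) when $S<\infty$.

If $S=\infty$, identify $\ell^2$ with a closed subspace of $H$ and compose $q$ with the orthogonal projection onto it. The sequence of Theorem 1(ii) violates (a), (b) and (c). It also violates (d) and (e): the exact steps are nonexpansive and fix $0$, so summable deviations from them would keep the sequence bounded.

For (G), apply Theorem 1(ii) with the parameters $\lambda_k/L$, which leave $S_n$ unchanged, and multiply $q$ by $L$. □

**Remark 1.** By the Cauchy–Schwarz inequality, $a_j^2\le4\sum_{k\in I_j}\sigma_k^2t_k/T_k$. Hence
$$S\le8\sum_k\sigma_k^2\,t_k/T_k\le8\sum_k\sigma_k^2 .$$
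If $\{\sigma_k\}$ is nonincreasing, (5) also gives $S\ge\sum\sigma_k^2t_k/T_k$. Since $\sum t_k/T_k=\infty$, a constant positive tolerance always has $S=\infty$.

For constant $\lambda_k$, $\sigma>0$ and $\alpha\ge0$, the tolerances $\sigma_k=\sigma(\log(k+2))^{-\alpha}$ have $S<\infty$ exactly when $\alpha>1/2$. One may also take $\sigma_k=\sigma$ at every prime $k$ and $\sigma_k=\sigma/\log(k+2)$ otherwise. Then $a_j=O(1/j)$ by Chebyshev's bound, so $S<\infty$, although $\sum\sigma_k^2/k=\infty$.

**Remark 2.** For general monotone operators the condition of [8] cannot be improved when $\lambda_k=1$ and $\{\sigma_k\}$ is nonincreasing. On complex $\ell^2$, viewed as a real space, consider the skew operator which multiplies $x_j$ by $\mathrm i\,2^{-j/2}$. Its exact proximal iterates satisfy
$$\|x^k-x^{k-1}\|\ge\exp(-1)\,2^{-j/2}|x^0_j|\qquad(2^j\le k<2^{j+1}).$$
If $\sum\sigma_k^2=\infty$, then $\sum_j2^j\sigma_{2^{j+1}}^2=\infty$, so some $x^0$ has $\sum\sigma_k\|x^k-x^{k-1}\|=\infty$. As in [6], add a real coordinate on which the operator vanishes, and increase it by $\sigma_k\|x^k-x^{k-1}\|$ at step $k$. The resulting sequence satisfies (7) and is unbounded.

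**Remark 3.** Theorem 1(i) covers two further schemes. The first is the variable metric iteration $0\in\partial g(z^k)+\lambda_kM_k(z^k-z^{k-1})$, which is an instance of (P) whenever $\|M_k-I\|\le\sigma_k$. If $S<\infty$, no summability condition on the changes of the metric, such as the one in [4], is needed.

The second, for constant $\lambda_k=\lambda$, measures the error by the distance to the resolvent:
$$\|z^k-P_k(z^{k-1})\|\le\sigma_k\|z^{k-1}-P_k(z^{k-1})\| .$$
This is method (G) for the Moreau envelope of $g$, whose gradient $\lambda(I-P_k)$ is $\lambda$-Lipschitz.

## 3 Answering the second question

Let $M$ be a finite dimensional Hadamard manifold with distance $d$, and let $g$ be proper, closed and geodesically convex on $M$, with minimizers. Here $v\in\partial g(z)$ means that $g(x)\ge g(z)+\langle v,\exp_z^{-1}x\rangle$ for all $x$. Method (P) and criterion (7) are defined as before, with $z^{k-1}-z^k$ replaced by $u^k=\exp_{z^k}^{-1}z^{k-1}$.

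**Proposition 2.** *In a Hadamard manifold, $\|\exp_z^{-1}x-\exp_z^{-1}y\|\le d(x,y)$ for all $x,y,z$. Moreover, the distance to a nonempty closed convex set is a convex function.*

*Proof.* See [3], Chapters II.1 and II.2.

**Theorem 2.** *Assume (4).*

*i) Estimate (6), with distances in place of norms, holds for (P) on $M$. If $S<\infty$, then $\sum t_k\|e^k\|<\infty$ and $\{z^k\}$ converges to a minimizer.*

*ii) On the hyperbolic plane there is a $C^\infty$ convex function with minimizers which has the following property. If $\lambda_k$ is constant, $\sigma_k>0$ for all $k$, and*
$$\liminf_{k\to\infty}\sigma_k\sqrt{\log k}>2,$$
*then (P) may generate a sequence satisfying (7) with $d(z^k,z^0)\to\infty$.*

*Proof.* For (i), put $y^k=\exp_{z^k}^{-1}z^*$. Then $\|y^k\|=R_k$ and $\|u^k\|=d(z^{k-1},z^k)$, and Proposition 2 gives $\|u^k-y^k\|\le R_{k-1}$. For (P), the estimates of Section 2 use only these relations, the subgradient inequality and the triangle inequality, so they remain valid. If $S<\infty$, the sequence is bounded and has a cluster point, which is a minimizer. The distance to this point converges, and its limit must be zero.

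For (ii), use the half-plane $\{(x,y):y>0\}$ with metric $(dx^2+dy^2)/y^2$. Choose a $C^\infty$ convex function $F:\mathbb R\to[0,\infty)$ with
$$F(x)=0\quad(x\le0),\qquad F(x)=\exp\Big(-\frac1{4x^2}\Big)\quad(0<x\le1/3).$$
This is possible because the last expression has positive second derivative for $0<x^2<1/6$. Define
$$g(x,y)=F(x)/y .$$
The function $F$ is a supremum of functions $a(x-\xi)^+$ with $a\ge0$. The function $(x-\xi)^+/y$ is the hyperbolic sine of the distance to the convex set $\{x\le\xi\}$, so it is convex by Proposition 2. Hence $g$ is convex, and its set of minimizers is $\{x\le0\}$.

The iterates will lie on the unit speed horocycle
$$\gamma(\tau)=\Big(\frac{\tau}{1+\tau^2},\ \frac1{1+\tau^2}\Big),$$
which is the image of $\tau\mapsto(\tau,1)$ under inversion in the unit circle. Put $\varphi(\tau)=F'(\tau/(1+\tau^2))$. For large $\tau$ this function is positive and decreasing, and $\log\varphi(\tau)=-(\frac14+o(1))\tau^2$.

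In the orthonormal frame $(y\partial_x,y\partial_y)$ we have $\operatorname{grad}g=(F'(x),-F(x)/y)$. Since $F(x)=2x^3F'(x)$ for $0<x\le1/3$, as $\tau\to\infty$,
$$\operatorname{grad}g(\gamma(\tau))=\varphi(\tau)\big[(1,-2/\tau)+O(\tau^{-2})\big],\qquad \gamma'(\tau)=(-1,-2/\tau)+O(\tau^{-2}). \tag{23}$$
A horocycle is an orbit of a one-parameter group of isometries. Therefore, uniformly in $\tau$,
$$\exp_{\gamma(\tau)}^{-1}\gamma(\tau-h)=-h\gamma'(\tau)+O(h^2)\qquad(h\to0). \tag{24}$$

Let $\lambda_k=\lambda$. Take $\tau_0$ large, and define $\tau_k>\tau_{k-1}$ by
$$\lambda(\tau_k-\tau_{k-1})=\varphi(\tau_k),$$
which is solvable by the intermediate value theorem. Put $z^k=\gamma(\tau_k)$, $v^k=\operatorname{grad}g(z^k)$ and $e^k=v^k-\lambda u^k$. From now on, $o(1)$ denotes quantities which tend to zero as $\tau_0\to\infty$, uniformly in $k$.

Since $\tau_k-\tau_{k-1}=O(\tau_k^{-2})$, (23) and (24) give
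$$\rho_k:=\frac{\|e^k\|}{\min\{\|v^k\|,\lambda\|u^k\|\}}=\frac{4+o(1)}{\tau_k}. \tag{25}$$
As $\varphi$ is decreasing, $\lambda\tau_k\ge\sum_{i=1}^k\varphi(\tau_i)\ge k\varphi(\tau_k)$. Hence $\log k\le(\frac14+o(1))\tau_k^2$. In particular $\tau_k\to\infty$, and
$$\rho_k\le\frac{2+o(1)}{\sqrt{\log k}}\qquad(k\ge2). \tag{26}$$

By hypothesis there are $\eta>0$ and $k_0\ge2$ such that $\sigma_k\ge(2+\eta)/\sqrt{\log k}$ for $k\ge k_0$. For $\tau_0$ large enough, $\rho_k\le\sigma_k$ holds for $k\ge k_0$ by (26), and for the finitely many $k<k_0$ by (25). Thus (7) holds for all $k$. Finally,
$$d(z^k,z^0)=2\operatorname{arsinh}\frac{\tau_k-\tau_0}2\to\infty .\qquad\square$$

**Remark 4.** Extending $g$ by $+\infty$ gives an unbounded sequence on every Hadamard manifold which contains a totally geodesic hyperbolic plane, since rescaling the metric only rescales $\lambda$. This includes all hyperbolic spaces of dimension at least two, and the positive definite matrices of order at least two with the affine invariant metric.

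On these manifolds, for constant $\lambda_k$ and $\sigma_k=\sigma(\log(k+2))^{-\alpha}$ with $\sigma>0$, method (P) converges if $\alpha>1/2$ and may diverge if $0\le\alpha<1/2$. Thus the critical exponent is the same as in $\ell^2$. The necessity of the full condition $S<\infty$ is asserted only for infinite dimensional Hilbert spaces.
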